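\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cip}{\xrightarrow{p}}

\title{Global identification and consistent estimation of structural VARs under mean independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMM estimators of structural vector autoregressions can accommodate common volatility by dropping the symmetric cokurtosis conditions. This paper determines all impact matrices that satisfy the remaining second- to fourth-order conditions, in every dimension and without genericity assumptions. Under the usual rank condition, the solutions are described by the root systems $\mathsf B_k$ and $\mathsf D_4$, and a six-variable model can have 76 of them. An explicit function of the shocks' moments measures the strength of global identification up to constants that do not depend on the dimension. GMM and continuous scale updating estimators are consistent if and only if $\sqrt T$ times this quantity diverges. In particular, they are inconsistent for independent and identically distributed Student-$t$ shocks. We propose replacing the dropped equalities by inequalities. These allow arbitrary dependence among volatilities, provided that the volatility-standardized shocks have kurtosis of at least three. With the inequalities, global identification is as strong as local identification, and a two-step estimator is asymptotically efficient under the rank condition.
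\end{abstract}

\section{Introduction}

Higher-order moments of the shocks are by now a common source of identification in structural vector autoregressions (SVARs), see, e.g., \citet{LL21}, \citet{K21}, \citet{G21}, \citet{LLL23}, and \citet{MZ24}. Since the volatilities of macroeconomic shocks tend to move together \citep{MPQ22}, \citet{KW} develop a generalized method of moments (GMM) estimator that requires only mean independence. It retains all second- to fourth-order conditions except the symmetric cokurtosis conditions $\E[\varepsilon_i^2\varepsilon_j^2]=1$, and it combines a structured weighting matrix with a continuous scale updating estimator (CSUE). Its asymptotic theory is stated under a rank condition, which is local.

Dropping the symmetric conditions raises two global questions. First, which other impact matrices satisfy the conditions that remain? For example, take two independent Student-$t$ shocks with ten degrees of freedom. The rank condition holds, yet their normalized sum and difference are again mean independent. In larger systems it is not clear what else can happen, because the full model need not reduce to its bivariate submodels. Second, an estimator has to separate the true solution from approximate solutions in a finite sample. How far must the shock distribution be from a failure of identification for this to work?

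Our first contribution is a complete description of the identified set. The shocks split into blocks of four kinds: a single identified shock, a block that can be rotated freely, a block of type $\mathsf B_k$ whose solutions are linked by $45^\circ$ rotations, and a block of type $\mathsf D_4$ with exactly three solutions. In the last case no rotation of a pair of shocks produces a second solution, but a joint rotation of four shocks does. No further obstruction arises in any dimension. Global identification can therefore be checked on the pairs and quadruples of shocks.

Our second contribution is quantitative. We define a global gap $\Delta$ from the skewness coefficients and the co-moments $\E[\varepsilon_i^2\varepsilon_j^2]$. The smallest ratio between the violation of the moment conditions and the error in the rotation equals $\Delta$ up to absolute constants. This yields an exact threshold. Along sequences of data generating processes (DGPs), and for any well-conditioned weighting, GMM and the CSUE are consistent if and only if $\sqrt T\Delta\to\infty$. The gap can vanish while the Jacobian is well conditioned, so that the Jacobian does not reveal the problem.

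Our third contribution is a remedy. We replace the dropped equalities by the inequalities $\E[\varepsilon_i^4+\varepsilon_j^4-6\varepsilon_i^2\varepsilon_j^2]\ge0$, which hold in standard stochastic volatility models however the volatilities are related. With them, $\Delta$ is replaced in all of the above by a local gap $\lambda$, which is positive exactly when the rank condition holds. Imposing the inequalities in the first step is enough to obtain the efficient limit distribution of \citet{KW}.

The closest earlier work is \citet{MZ24}, who observe that the retained fourth-order conditions express invariance under sign changes. Their Theorem 5.10 gives identification when the row sums of the matrix $(\E[\varepsilon_i^2\varepsilon_j^2])_{ij}$ are distinct. Identification when at most one shock has zero skewness follows from their Theorem 5.5, see also \citet{K26}. For the smaller set of conditions $\E[\varepsilon_i^3\varepsilon_j]=0$, \citet[Theorem 4.1]{RSZ25} give distinct fourth cumulants as the criterion for uniqueness. They also note the $45^\circ$ ambiguity and study a minimum-distance estimator. None of these conditions is necessary for the moment set considered here. To our knowledge, the identified set, the $\mathsf D_4$ case and the consistency threshold are new.

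Our arguments use the classification of finite reflection groups \citep{H90}. The idea of studying a fourth-order tensor through the angles between its mirror planes appears, for three dimensions, in elasticity theory \citep{CVC01}. Our stability bound is a counterpart of the eigenvector bound of \citet{DK70}, and of the bounds of \citet{AY23} for the tensors that arise under full independence. Signs of excess kurtosis are used for identification by \citet{LLL23}, who keep the symmetric cokurtosis conditions, and by \citet{RZ23} for Varimax rotations. \citet{AFM25} use higher-order moment inequalities to narrow sign-restricted sets, and \citet{KM05} study source separation with dependent variances.

Section~\ref{sec:model} sets out the moment conditions and the two gaps. Section~\ref{sec:set} describes the identified set. Sections~\ref{sec:strength} and~\ref{sec:ineq} derive the consistency threshold and the estimator with inequalities. Section~\ref{sec:ill} evaluates the results in two simulation designs from the literature, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

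\section{SVAR moment conditions under mean independence}
\label{sec:model}

Let $y_t\in\R^n$, $n\ge2$, follow
\[
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t,
\]
with $B_0$ non-singular. A candidate $B$ produces innovations $e_t=B^{-1}u_t$. We omit the time index in population statements. For distinct indices $a,b,c,d$, the conditions used by \citet{KW} under mean independence are
\begin{equation}\label{eq:moments}
\begin{aligned}
\mathbf 2:&\quad \E[e_a^2]=1,\quad \E[e_ae_b]=0,\\
\mathbf 3:&\quad \E[e_a^2e_b]=\E[e_ae_be_c]=0,\\
\mathbf 4^{WI}:&\quad \E[e_a^3e_b]=\E[e_a^2e_be_c]=\E[e_ae_be_ce_d]=0.
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:base}
The shocks have mean zero and finite fourth moments, and \eqref{eq:moments} holds at $B=B_0$.
\end{assumption}

For standardized shocks with finite fourth moments, Assumption~\ref{ass:base} follows from mean independence, that is, $\E[\varepsilon_i\mid\varepsilon_{-i}]=0$ for all $i$. The third and fourth moments that it leaves free are
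\[
\gamma_i:=\E[\varepsilon_i^3],\qquad D_{ij}:=\E[\varepsilon_i^2\varepsilon_j^2],\qquad 1\le i,j\le n.
\]

The conditions $\mathbf 2$ hold if and only if $B=B_0Q$ with $Q$ orthogonal. Let $g(Q)$ stack the expectations in $\mathbf 3\cup\mathbf 4^{WI}$ at $e=Q'\varepsilon$. A \emph{solution} is an orthogonal $Q$ with $g(Q)=0$. Solutions are counted up to the order and signs of their columns, and the model is \emph{globally identified} if there is only one. All norms are Euclidean (Frobenius) norms, and we measure errors by
\[
d(Q):=\min\{\|Q-P\|:\ P\text{ a signed permutation matrix}\}.
\]
The \emph{rank condition} is $\rank G_\beta=n^2$, where $G_\beta$ is the Jacobian of \eqref{eq:moments} with respect to $\beta=\operatorname{vec}(B)$ at $B_0$.

Write $M:=\E[\varepsilon^{\otimes4}]$ and $A\cdot M:=\E[(A\varepsilon)^{\otimes 4}]$. For a unit vector $q$, let $R_q:=I_n-2qq'$ be the associated reflection and put
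\[
\delta(q):=\|M-R_q\cdot M\|.
\]
Let $\iota_1,\dots,\iota_n$ be the coordinate vectors. For a set $J$ of two or four shocks, define $q_J:=|J|^{-1/2}\sum_{i\in J}\iota_i$ and $\tau_J:=\delta(q_J)$. For a pair, the reflection exchanges the two shocks up to sign, so that
\begin{equation}\label{eq:tau}
\tau_{ij}^2=2(D_{ii}-D_{jj})^2+12\sum_{k\ne i,j}(D_{ik}-D_{jk})^2 .
\end{equation}
We call two shocks \emph{twins} if $\tau_{ij}=0$, and we call $J=\{i,j,k,l\}$ a \emph{quartet} if $\tau_J=0$. By Lemma~\ref{lem:groups}, $J$ is a quartet if and only if
\begin{equation}\label{eq:quartet}
\begin{gathered}
D_{ij}=D_{kl},\qquad D_{ik}=D_{jl},\qquad D_{il}=D_{jk},\\
D_{ii}=D_{jj}=D_{kk}=D_{ll}=D_{ij}+D_{ik}+D_{il},\\
D_{im}=D_{jm}=D_{km}=D_{lm}\quad\text{for all }m\notin J.
\end{gathered}
\end{equation}
Finally, let
\begin{equation}\label{eq:h}
h_{ij}:=D_{ii}+D_{jj}-6D_{ij},\qquad \ell_{ij}^2:=\tau_{ij}^2+2h_{ij}^2 .
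\end{equation}
The \emph{global gap} $\Delta\ge0$ and the \emph{local gap} $\lambda\ge0$ are given by
\begin{equation}\label{eq:gaps}
\Delta^2:=\min_{|J|\in\{2,4\}}\Big(\sum_{i\in J}\gamma_i^2+\tau_J^2\Big),
\qquad
\lambda^2:=\min_{i<j}\big(\gamma_i^2+\gamma_j^2+\ell_{ij}^2\big).
\end{equation}
By construction, $\Delta\le\lambda$.

\section{The identified set}
\label{sec:set}

Every column of a solution defines a reflection that leaves $M$ unchanged. The product of two such reflections is a rotation, and a polynomial of degree four contains only the angular frequencies $0,\dots,4$. Hence the angle between columns of two different solutions can take only a few values, unless $M$ has a continuous symmetry. This leads to the following classification.

For a set $I$ of shocks, let $\R^I$ be the span of $\{\iota_i:i\in I\}$. Let $\nu_k$ be the number of ways to divide $k$ objects into pairs and singletons, so that $\nu_2,\dots,\nu_6=2,4,10,26,76$.

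\begin{proposition}\label{prop:set}
Under Assumption~\ref{ass:base}, there are a partition of $\{1,\dots,n\}$ into blocks $I$ and sets $\Phi_I\subset\R^I$ such that an orthogonal $Q$ is a solution if and only if all its columns lie in $\bigcup_I\Phi_I$. Every shock with $\gamma_i\neq0$ forms a block of its own. Each block is of one of the following types.
\begin{enumerate}[label=(\roman*)]
\item Singleton: $I=\{i\}$ and $\Phi_I=\{\pm\iota_i\}$.
\item Sphere: $|I|\ge2$ and $\Phi_I$ is the unit sphere of $\R^I$.
\item Type $\mathsf B_k$: $|I|=k\ge2$ and $\Phi_I$ consists of the vectors $\pm v_a$ and $(\pm v_a\pm v_b)/\sqrt2$, $a\ne b$, for some orthonormal basis $v_1,\dots,v_k$ of $\R^I$. Up to order and signs, it contains $\nu_k$ orthonormal bases.
\item Type $\mathsf D_4$: $I=\{i,j,k,l\}$ and $\Phi_I$ consists of $\pm\iota_i,\pm\iota_j,\pm\iota_k,\pm\iota_l$ and the vectors $(\pm\iota_i\pm\iota_j\pm\iota_k\pm\iota_l)/2$. Up to order and signs, it contains three orthonormal bases.
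\end{enumerate}
\end{proposition}

A shock is thus individually identified exactly when it forms a singleton. For the system as a whole we obtain:

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass:base} hold.
\begin{enumerate}[label=(\roman*)]
\item The model is globally identified if and only if $\Delta>0$, that is, if and only if the shocks with zero skewness include neither twins nor a quartet.
\item The rank condition, $\lambda>0$, and finiteness of the set of solutions are equivalent.
\item Under the rank condition there are at most $\nu_n$ solutions. The bound is attained by independent, identically distributed, symmetric shocks with non-zero excess kurtosis.
\end{enumerate}
\end{corollary}

Twins and the members of a quartet have equal kurtosis and equal row sums of $D$. Part (i) therefore contains the sufficient conditions mentioned in the introduction, and it goes further. For instance, place $n\ge5$ symmetric and identically distributed shocks on a ring, with $D_{ij}=1+\rho>1$ for neighbors and $D_{ij}=1$ for all other $i\neq j$. All skewness coefficients vanish, all kurtoses agree and all row sums agree. There are no twins and no quartets, so the pattern of volatility co-movement identifies the model.

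Checking pairs is not enough. Let $n=4$ and $\varepsilon_i=\sigma_iz_i$, where the $z_i$ are independent standardized uniform variables, independent of the volatilities. Let $(\sigma_i^2)_i$ be jointly lognormal with unit means and
\[
\big(\E[\sigma_i^2\sigma_j^2]\big)_{ij}=
\begin{bmatrix}2&1.1&1.2&1.3\\1.1&2&1.3&1.2\\1.2&1.3&2&1.1\\1.3&1.2&1.1&2\end{bmatrix}.
\]
This distribution exists because the entrywise logarithm of the matrix is diagonally dominant. The shocks are mean independent with $D_{ii}=3.6=1.1+1.2+1.3$. They form a quartet without twins, and there are exactly three solutions.

The next result shows that the additional solutions cannot in general be removed by mean-independence conditions of order higher than four.

\begin{proposition}\label{prop:equiv}
Let $\varepsilon$ be mean independent and satisfy Assumption~\ref{ass:base}. There is a vector $\tilde\varepsilon$ with the same moments up to order four such that $Q'\tilde\varepsilon$ is mean independent for every solution $Q$.
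\end{proposition}

\section{Strength of identification and consistency of the CSUE}
\label{sec:strength}

Twins and quartets require exact equalities. What matters for estimation is how well the moment conditions discriminate when these equalities nearly hold.

\begin{proposition}\label{prop:gap}
There are absolute constants $c,C>0$ such that, for every $n\ge 2$ and every distribution satisfying Assumption~\ref{ass:base},
\[
c\,\Delta\ \le\ \inf_{Q'Q=I_n,\ d(Q)>0}\ \frac{\|g(Q)\|}{d(Q)}\ \le\ C\,\Delta .
\]
\end{proposition}

The infimum runs over the whole orthogonal group, and the constants depend neither on $n$ nor on the size of the moments. Up to a constant factor, no rotation is harder to detect, relative to its size, than the worst rotation of two or four shocks.

We now fix $n$ and $B_0$ and allow the shock distribution to depend on $T$, with gaps $\Delta_T$ and $\lambda_T$. Let $\hat u_t$ be the reduced-form residuals and let $\bar g_T(B)$ be the sample moment vector for \eqref{eq:moments} at $e_t=B^{-1}\hat u_t$. The CSUE multiplies the entry belonging to the monomial $\prod_ae_a^{k_a}$ by $\prod_a\hat v_a^{-k_a/2}$, where $\hat v_a=T^{-1}\sum_te_{a,t}^2$. Let $\hat\Lambda_T(B)$ be the diagonal matrix of these factors. Both estimators use a criterion
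\[
L_T(B):=m_T(B)'\hat W_T\,m_T(B),
\]
with $m_T=\bar g_T$ for GMM and $m_T=\hat\Lambda_T\bar g_T$ for the CSUE. Let $\hat B_T$ be any estimator with $L_T(\hat B_T)\le\inf_BL_T(B)+1/T$, where the infimum is over all non-singular $B$. Define
\[
Z_{r,T}:=\sqrt T\Big(\frac1T\sum_{t=1}^T(B_0^{-1}\hat u_t)^{\otimes r}-\E[\varepsilon^{\otimes r}]\Big),\qquad Z_T:=(Z_{2,T},Z_{3,T},Z_{4,T}).
\]

\begin{assumption}\label{ass:est}\
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:base} holds for each $T$, with fourth moments bounded in $T$.
\item The vector of distinct entries of $Z_T$ converges weakly to a normal distribution with non-singular covariance.
\item For some constant $\omega$, the eigenvalues of the symmetric matrix $\hat W_T$ lie in $[1/\omega,\omega]$ with probability tending to one.
\end{enumerate}
\end{assumption}

Part (ii) does not require serial independence. It holds, for example, in a stable VAR without intercept whose iid shocks have a density and more than eight moments. In that model the estimated slopes do not affect the limit, by the zero-Jacobian argument of \citet{KW}, and no non-constant polynomial of the shocks has zero variance. Part (iii) does not require $\hat W_T$ to converge. It covers the identity weight and, in the model just described, the regularized structured weight of \citet{KW}. The correlation matrix underlying that weight has condition number at most 100, and the variances of the moment functions are bounded above and away from zero uniformly over rotations.

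\begin{proposition}\label{prop:cons}
Let Assumption~\ref{ass:est} hold. For both GMM and the CSUE,
\[
d(B_0^{-1}\hat B_T)\cip0\quad\text{if and only if}\quad\sqrt T\Delta_T\to\infty .
\]
In that case $d(B_0^{-1}\hat B_T)=O_p\big(1/(\sqrt T\Delta_T)\big)$.
\end{proposition}

For a fixed DGP, $\Delta>0$ is thus exactly what must be added to the rank condition for the limit theory of \citet{KW} to apply to the global minimizer. For independent shocks with a common marginal distribution, $\Delta=\sqrt2\,|\gamma_1|$. Consistency then requires skewness of larger order than $T^{-1/2}$, however large the excess kurtosis.

\section{Cokurtosis inequalities and efficient estimation}
\label{sec:ineq}

For a pair of shocks, the two gaps differ by the term $2h_{ij}^2$. Since $h_{ij}=\operatorname{Re}\E[(\varepsilon_i+\sqrt{-1}\,\varepsilon_j)^4]$, a $45^\circ$ rotation of the pair reverses its sign. This suggests restricting that sign.

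\begin{assumption}\label{ass:ineq}
$h_{ij}\ge0$ for all $i\ne j$.
\end{assumption}

This assumption does not follow from mean independence, as the quartet example shows. It does hold in the usual volatility models. Let $\varepsilon_i=\sigma_iz_i$, where the $z_i$ are mutually independent and standardized, have kurtosis $\kappa_i\ge3$, and are independent of the positive volatilities $(\sigma_1,\dots,\sigma_n)$. Whatever the joint distribution of the volatilities,
\[
h_{ij}=(\kappa_i-3)\E[\sigma_i^4]+(\kappa_j-3)\E[\sigma_j^4]+3\,\E[(\sigma_i^2-\sigma_j^2)^2]\ \ge\ 0 .
\]

Write $x_-:=\max\{-x,0\}$. Let $h_{ab}(Q):=\E[e_a^4+e_b^4-6e_a^2e_b^2]$ at $e=Q'\varepsilon$, and let $g_+(Q)$ stack $g(Q)$ and the violations $h_{ab}(Q)_-$, $a<b$.

\begin{proposition}\label{prop:ineq}
There are absolute constants $c,C>0$ such that, for every $n\ge2$ and every distribution satisfying Assumptions~\ref{ass:base} and~\ref{ass:ineq},
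\[
c\,\lambda\ \le\ \inf_{Q'Q=I_n,\ d(Q)>0}\ \frac{\|g_+(Q)\|}{d(Q)}\ \le\ C\,\lambda .
\]
In particular, the equalities and inequalities together identify the model globally if and only if the rank condition holds.
\end{proposition}

To use the inequalities in estimation, let $\hat h_{ab}(B)$ be the sample mean of $e_{a,t}^4+e_{b,t}^4-6e_{a,t}^2e_{b,t}^2$. Let $\hat B_T^+$ minimize, up to $1/T$, the criterion
\begin{equation}\label{eq:pen}
L_T^+(B):=L_T(B)+\sum_{a<b}\hat h_{ab}(B)_-^2 .
\end{equation}

\begin{proposition}\label{prop:consplus}
Let Assumption~\ref{ass:est} hold, and let Assumption~\ref{ass:ineq} hold for each $T$. Then $d(B_0^{-1}\hat B^+_T)\cip0$ if and only if $\sqrt T\lambda_T\to\infty$. In that case $d(B_0^{-1}\hat B^+_T)=O_p\big(1/(\sqrt T\lambda_T)\big)$.
\end{proposition}

A binding inequality could affect the limit distribution of $\hat B_T^+$. We therefore use the penalty only in the first step. Compute $\hat B_T^+$ with the identity weight and estimate the covariance $S_{gg}$ of the moment functions at $\hat B_T^+$. Then let $\hat B_T^*$ minimize the unpenalized criterion $L_T$, with the resulting weight, over $\{B:\|(\hat B_T^+)^{-1}B-I_n\|\le T^{-1/4}\}$.

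\begin{corollary}\label{cor:eff}
Consider a fixed, stable and stationary VAR without intercept, estimated by least squares. Let its shocks be iid with more than eight moments and satisfy Assumptions~\ref{ass:base} and~\ref{ass:ineq} and the rank condition. Label the columns of $\hat B_T^+$ to match those of $B_0$. If $S_{gg}$ is non-singular and the second-step weight converges in probability to $S_{gg}^{-1}$, then
\[
\sqrt T\operatorname{vec}(\hat B_T^*-B_0)\ \Rightarrow\ \mathcal N\big(0,(G_\beta'S_{gg}^{-1}G_\beta)^{-1}\big).
\]
\end{corollary}

If the shocks happen to be independent and symmetric, this is also the efficient variance with the symmetric cokurtosis conditions included. Given the variance conditions, those conditions are equivalent to $\E[(e_a^2-1)(e_b^2-1)]=0$. These moment functions then have zero expected Jacobian and are uncorrelated with all retained ones. In this case the dropped equalities serve only to select among the solutions, and the inequalities do the same while remaining valid under common volatility.

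\section{Illustration}
\label{sec:ill}

Table~\ref{tab:designs} evaluates the gaps in the two four-variable simulation designs of \citet{KW}. In the independent design, $\gamma_i=-1$, $D_{ii}=7$ and $D_{ij}=1$ for $i\neq j$. In the common-volatility design, $\gamma_i\approx-1.804$, $D_{ii}=10$, $D_{12}\approx3.279$, and the other off-diagonal entries equal one. Both designs satisfy Assumption~\ref{ass:ineq}.

\begin{table}[ht]
\centering
\caption{Local and global identification in two designs}
\label{tab:designs}
\begin{tabular}{lrrcc}
\toprule
&&&\multicolumn{2}{c}{Number of solutions}\\
Design&$\lambda$&$\Delta$&Equalities only&With inequalities\\
\midrule
Independent&11.40&1.41&1&1\\
\quad with zero skewness&11.31&0&10&1\\
Common volatility&2.59&2.55&1&1\\
\quad with zero skewness&0.46&0&4&1\\
\bottomrule
\end{tabular}
\par\smallskip
{\footnotesize\textit{Notes:} Entries are population values, not simulation results. The indented rows set $\gamma=0$ and keep $D$ fixed.}
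\end{table}

Each design contains twins, so its global identification rests on skewness. Without skewness, the independent design is one block of type $\mathsf B_4$. The local gap falls by less than one percent, while the number of solutions rises to ten. The common-volatility design splits into the blocks $\{1,2\}$ and $\{3,4\}$, each of type $\mathsf B_2$. These blocks cannot merge: a reflection that fixes $M$ commutes with $\E[\|\varepsilon\|^2\varepsilon\varepsilon']$, the diagonal matrix of row sums of $D$, and the row sums of the two pairs differ.

\section{Conclusion}
\label{sec:concl}

The second- to fourth-order conditions implied by mean independence identify an SVAR globally unless the shocks with zero skewness include twins or a quartet. The distance from these two configurations determines the strength of identification in every dimension, and it gives the exact threshold for consistency of GMM and the CSUE. The rank condition does not control this distance. One cokurtosis inequality for each pair of shocks makes the rank condition sufficient, leaves the dependence among volatilities unrestricted, and preserves asymptotic efficiency. The population bounds hold uniformly in the number of variables. The sampling results keep that number fixed and concern global minimizers of the criteria.

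\appendix

\section{Proofs}

We regard tensors as multilinear forms, and $A\cdot N$ denotes the action of a matrix $A$ on every index of $N$. A symmetric fourth-order tensor is \emph{even} if it is invariant under all sign changes of the coordinates. Under Assumption~\ref{ass:base}, $M$ is even and $M_3:=\E[\varepsilon^{\otimes3}]=\sum_i\gamma_i\iota_i^{\otimes3}$. Formulas \eqref{eq:tau} and \eqref{eq:h} define $\tau_{ij}(N)$, $h_{ij}(N)$ and $\ell_{ij}(N)$ for any even $N$, with $D_{ij}=N_{iijj}$. The polynomial of such a tensor is
\[
f_N(x):=N(x,x,x,x)=\sum_iD_{ii}x_i^4+6\sum_{i<j}D_{ij}x_i^2x_j^2 .
\]
For a unit vector $q$, write $p_i:=q_i^2$ for its squared coordinates, $p_A:=\sum_{i\in A}p_i$, and
\[
\eta(q)^2:=1-\max_ip_i,\qquad
\zeta(q)^2:=\|M_3(q,\cdot,\cdot)\|^2-M_3(q,q,q)^2,\qquad
r(q)^2:=\zeta(q)^2+\delta(q)^2 .
\]
The columns of $Q$ are denoted by $q^a$. Since $M$ is even, $\delta(q)$ does not depend on the signs of the coordinates of $q$, and $r(\iota_i)=0$. Since $R_{R_xy}=R_xR_yR_x$,
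\begin{equation}\label{eq:conj}
\delta(R_xy)\le2\delta(x)+\delta(y).
\end{equation}

Put $x\wedge y:=xy'-yx'$. For skew-symmetric $X$, let $\cL_XN:=\frac{d}{ds}e^{sX}\cdot N|_{s=0}$. The operator $\cL_X$ is skew-symmetric, and $\|e^X\cdot N-N\|\le\|\cL_XN\|$. A unit vector is \emph{critical} if its non-zero squared coordinates are, in some order, $(\frac12,\frac12)$, $(\frac12,\frac14,\frac14)$ or $(\frac14,\frac14,\frac14,\frac14)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The lemmas in Section~\ref{app:lemmas} do not use any of the propositions.

\begin{proof}[Proof of Proposition~\ref{prop:set}]
Let $\Phi:=\{q:\|q\|=1,\ r(q)=0\}$. By Lemma~\ref{lem:basic}(i), $Q$ is a solution if and only if its columns lie in $\Phi$. Let $I_0:=\{i:\gamma_i=0\}$. By Lemma~\ref{lem:basic}(iii), and since $\zeta$ vanishes on $\R^{I_0}$, the set $\Phi$ consists of the vectors $\pm\iota_i$, $i\notin I_0$, and the unit vectors in $\R^{I_0}$ with $\delta(q)=0$. By \eqref{eq:conj}, $R_x\Phi=\Phi$ for every $x\in\Phi$.

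Join two elements of $\Phi$ if they are not orthogonal. The connected component of $q$ contains $\iota_i$ for every $i$ in the support of $q$. The components are therefore the sets $\Phi_I=\Phi\cap\R^I$ for a partition into blocks $I$, and skewed shocks are singletons. Fix a block with $|I|\ge2$, so that $I\subset I_0$.

Suppose first that $\ell_{ij}=0$ for some distinct $i,j\in I$, and let $J:=\{i\}\cup\{k\in I\setminus\{i\}:\ell_{ik}=0\}$. By Lemma~\ref{lem:basic}(iv), the rotations in the planes $(\iota_i,\iota_k)$, $k\in J\setminus\{i\}$, fix $M$. They generate all rotations of $\R^J$. These rotations thus preserve $\Phi_I$, and $\Phi_I$ contains the unit sphere of $\R^J$. If $J\ne I$, connectedness gives a $q\in\Phi_I$ with $p_J>0$ and $p_k>0$ for some $k\in I\setminus J$. After a rotation of $\R^J$ we may assume $p_i\notin\{0,\frac14,\frac12\}$. Then \eqref{eq:single} gives $\ell_{ik}=0$, a contradiction. Hence $J=I$ and the block is a sphere.

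Suppose now that $\ell_{ij}>0$ for all distinct $i,j\in I$. For non-parallel $x,y\in\Phi_I$, Lemma~\ref{lem:basic}(iv) gives $\cL_{x\wedge y}M\ne0$, and \eqref{eq:two} forces $(x'y)^2\in\{0,\frac14,\frac12\}$. Thus $\Phi_I$ is finite, and it is an irreducible root system of rank $k=|I|$ with Coxeter labels at most four. We use the following facts from \citet[Chapters 2 and 3]{H90}. Such a system is of type $\mathsf A_k$, $\mathsf B_k$, $\mathsf D_k$ with $k\ge4$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$ or $\mathsf F_4$. The polynomials invariant under its reflections are generated by $k$ basic invariants. For the last four types, the only basic invariant of degree at most four is the squared norm. For $\mathsf D_k$, the basic invariants can be taken to be $k-1$ invariants of $\mathsf B_k$ and one polynomial of degree $k$.

Expand $f_M$ in the variables outside $I$. Each coefficient is an invariant polynomial of degree at most four in the variables in $I$. For the four exceptional types, $M$ would then be invariant under all rotations of $\R^I$, contradicting $\ell_{ij}>0$. For $\mathsf D_k$ with $k\ge5$, $M$ would be invariant under $\mathsf B_k$, so that $\Phi_I$ would be larger than $\mathsf D_k$. Type $\mathsf A_k$ has at most $\lfloor(k+1)/2\rfloor<k$ mutually orthogonal roots, whereas $\Phi_I$ contains $k$ coordinate vectors. Only $\mathsf B_k$ and $\mathsf D_4$ remain.

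In $\mathsf B_k$, an orthonormal basis that contains $(v_a\pm v_b)/\sqrt2$ needs a second vector involving $v_a$ or $v_b$, and up to sign only $(v_a\mp v_b)/\sqrt2$ is orthogonal to the first. The bases therefore correspond to the divisions of $v_1,\dots,v_k$ into pairs and singletons. In $\mathsf D_4$, non-parallel unit roots have inner products $0$ or $\pm\frac12$. The 16 roots other than the signed coordinate vectors thus have all four coordinates equal to $\pm\frac12$. Two of them are orthogonal if and only if they differ in exactly two signs. The three bases are the coordinate basis and those with an even and an odd number of minus signs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
(i) The model is globally identified if and only if all blocks are singletons. Moreover, $\Delta=0$ if and only if $q_J\in\Phi$ for some $J$ with two or four elements, in which case some block is not a singleton. Conversely, spheres and $\mathsf D_4$ blocks contain such a $q_J$. In a $\mathsf B_k$ block, the coordinate vectors form one of the $\nu_k$ bases. If this basis contains a pair $(v_a\pm v_b)/\sqrt2$, then $v_a$ equals some $q_J$ up to the signs of its coordinates. Otherwise $(v_1+v_2)/\sqrt2$ does. The claim follows since $\Phi$ is invariant under sign changes.

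(ii) The derivative of the conditions $\mathbf 2$ in the direction $B_0X$ vanishes if and only if $X$ is skew-symmetric. For such $X$, Lemma~\ref{lem:basic}(iv) shows that the derivative of the other conditions vanishes if and only if $\sum_{i<j}X_{ij}^2(\gamma_i^2+\gamma_j^2+\ell_{ij}^2)=0$. Hence the rank condition is equivalent to $\lambda>0$. If $\lambda=0$, the rotations of some coordinate plane fix $M_3$ and $M$ and give a continuum of solutions. If $\lambda>0$, the preceding proof shows that every $\Phi_I$ is finite.

(iii) Since $3\le\nu_4$, the number of solutions is at most $\prod_I\nu_{|I|}\le\nu_n$. In the stated example, $\gamma_i=\tau_{ij}=0$ and $h_{ij}\ne0$ for all pairs. There is thus a single block, which is finite and contains vectors at an angle of $45^\circ$. It is of type $\mathsf B_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Let $U$ be independent of $\varepsilon$ and Haar distributed on the closure of the group generated by $\{R_q:q\in\Phi\cap\R^{I_0}\}$. Put $\tilde\varepsilon:=U\varepsilon$. The group is orthogonal and fixes $M_3$ and $M$, so the moments up to order four are unchanged. Let $q$ be a column of a solution $Q$. If $q\in\R^{I_0}$, then $R_q\tilde\varepsilon$ and $\tilde\varepsilon$ have the same distribution, so $q'\tilde\varepsilon$ is conditionally symmetric given the other components of $Q'\tilde\varepsilon$. Otherwise $q=\pm\iota_i$ with $i\notin I_0$. Then $q'\tilde\varepsilon=\pm\varepsilon_i$, the other components are functions of $(U,\varepsilon_{-i})$, and $\E[\varepsilon_i\mid U,\varepsilon_{-i}]=0$.
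\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By Lemma~\ref{lem:basic}(i) and (ii), the lower bound follows if $r(q)\ge c\Delta\eta(q)$ for every unit vector $q$. Let $\theta_0$ be as in Lemma~\ref{lem:near}. If $q$ is not within angle $\theta_0$ of a critical vector, the inequality follows from Lemma~\ref{lem:far} and $\lambda\ge\Delta$. Otherwise let $v$ be such a critical vector, with support $S$. Lemma~\ref{lem:near} gives
\[
\sum_{i\in S}\gamma_i^2+\delta(v)^2\le Cr(q)^2 .
\]
If $|S|\in\{2,4\}$, then $\delta(v)=\tau_S$ and the left side is at least $\Delta^2$. If $|S|=3$, we may take $v=\iota_1/\sqrt2+(\iota_2+\iota_3)/2$. Then $R_v\iota_1=-(\iota_2+\iota_3)/\sqrt2$, so $\tau_{23}\le2\delta(v)$ by \eqref{eq:conj}, and the left side is at least $\Delta^2/4$. Since $\eta\le1$, the lower bound is proved.

For the upper bound, define $Q_J:=\exp(\frac\pi4\,\iota_i\wedge\iota_j)$ if $J=\{i,j\}$, and $Q_J:=R_{q_J}$ if $|J|=4$. The columns of $Q_J$ outside $J$ are coordinate vectors. Those in $J$ equal $q_J$ up to the signs of their coordinates, so they satisfy $\delta=\tau_J$ and $\zeta^2\le\sum_{i\in J}\gamma_i^2$. Hence
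\begin{equation}\label{eq:rival}
\|g(Q_J)\|^2\le C\Big(\sum_{i\in J}\gamma_i^2+\tau_J^2\Big),\qquad d(Q_J)\ge1 .
\end{equation}
It remains to choose a $J$ that attains $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ineq}]
For the upper bound, let $\{i,j\}$ attain $\lambda$, put $Q=\exp(s\,\iota_i\wedge\iota_j)$, and let $s\downarrow0$. By Lemma~\ref{lem:basic}(iv), $\|g(Q)\|\le\sqrt3\lambda s+O(s^2)$ and $h_{ab}(Q)=h_{ab}+O(s^2)$, while $d(Q)=\sqrt2s+O(s^2)$. This proves the bound. If $\lambda=0$, these rotations fix $M_3$ and $M$, so that $g_+(Q)=0$ exactly and identification fails.

For the lower bound, fix $Q$ and put $\theta:=\theta_0/2\le1/20$. Call a column \emph{diagonal} if it is within angle $\theta$ of a vector $(\pm\iota_i\pm\iota_j)/\sqrt2$, which we call its target. Let $\mathcal O$ index the other columns. The targets of two columns have an inner product in $\{0,\pm\frac12,\pm1\}$ that is within $2\theta$ of zero. They are therefore orthogonal, and their supports are equal or disjoint. Let $n_1$ and $n_2$ be the numbers of supports used by one and by two diagonal columns. By Lemma~\ref{lem:basic}(ii), it suffices to prove
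\begin{equation}\label{eq:goal}
\lambda^2\Big(\sum_{a\in\mathcal O}\eta(q^a)^2+2n_2+n_1\Big)\le C\|g_+(Q)\|^2 .
\end{equation}

\emph{Columns in $\mathcal O$.} We show that $r(q)\ge c\lambda\eta(q)$ for these columns, which bounds the first term by Lemma~\ref{lem:basic}(i). By Lemma~\ref{lem:far}, we need only consider a $q$ within angle $\theta$ of a critical $v$ whose support $S$ has three or four elements. Let $\bar M$ be the average in Lemma~\ref{lem:groups}(i). The maps $N\mapsto h_{ij}(N)$ and $N\mapsto\ell_{ij}(N)=\|\cL_{\iota_i\wedge\iota_j}N\|$ are Lipschitz with absolute constants. Assumption~\ref{ass:ineq} thus gives $h_{ij}(\bar M)_-\le C\delta(v)$ for all pairs. By Lemma~\ref{lem:groups}(iii), some distinct $j,k\in S$ have $\ell_{jk}(\bar M)\le C\delta(v)$, and hence $\ell_{jk}\le C\delta(v)$. Lemma~\ref{lem:near} now yields $\lambda^2\le\gamma_j^2+\gamma_k^2+\ell_{jk}^2\le Cr(q)^2$.

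\emph{Supports used twice.} Let $q^a$ and $q^b$ have targets $v$ and $\tilde v$ with support $\{i,j\}$. Write $q^a=e^Xv$ as in Lemma~\ref{lem:near}. The vector $\tilde q:=e^{-X}q^b$ is orthogonal to $v$, lies within angle $2\theta=\theta_0$ of $\tilde v$, and satisfies
\[
\delta(\tilde q)=\|e^X\cdot M-R_{q^b}e^X\cdot M\|\le\delta(q^b)+2\|\cL_XM\|.
\]
Write $\tilde q=e^{\tilde X}\tilde v$ in the same way. Then $\tilde Xv=0$, so $U:=e^Xe^{\tilde X}$ maps $v$ to $q^a$ and $\tilde v$ to $q^b$. Two applications of Lemma~\ref{lem:near} give
\[
\|U'\cdot M-M\|\le\|\cL_XM\|+\|\cL_{\tilde X}M\|\le C\big(\delta(q^a)+\delta(q^b)\big).
\]
The linear functional $N\mapsto N(v,v,v,v)+N(\tilde v,\tilde v,\tilde v,\tilde v)-6N(v,v,\tilde v,\tilde v)$ has norm at most eight. It equals $h_{ab}(Q)$ at $U'\cdot M$ and $-h_{ij}$ at $M$. Therefore
\[
0\le h_{ij}\le h_{ab}(Q)_-+C\big(\delta(q^a)+\delta(q^b)\big).
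\]
Lemma~\ref{lem:near} also gives $\gamma_i^2+\gamma_j^2+\tau_{ij}^2\le Cr(q^a)^2$. Thus $\lambda^2\le C\big(r(q^a)^2+r(q^b)^2+h_{ab}(Q)_-^2\big)$. Summing over the $n_2$ disjoint pairs of columns gives $\lambda^2n_2\le C\|g_+(Q)\|^2$.

\emph{Supports used once.} In each of these $n_1$ coordinate planes, take a unit vector orthogonal to the target. Let $\Pi$ be the orthogonal projection onto the span of these vectors, so that $n_1=\sum_a\|\Pi q^a\|^2$. Since $\Pi$ annihilates all targets, each diagonal column contributes at most $\theta^2$. Consider a column $q$ in $\mathcal O$ whose largest squared coordinate is $p_m$. If $m$ is in none of the $n_1$ supports, then $\Pi\iota_m=0$ and $\|\Pi q\|^2\le\eta(q)^2$. Otherwise a diagonal column has a squared $m$-th coordinate of at least $\frac14$. As the rows of $Q$ have unit length, $p_m\le\frac34$, and so $\|\Pi q\|^2\le1\le4\eta(q)^2$. Hence
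\[
n_1\le\theta^2(n_1+2n_2)+4\sum_{a\in\mathcal O}\eta(q^a)^2 .
\]
Together with the two previous bounds, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:cons} and~\ref{prop:consplus}]
Here constants may depend on $n$, $\omega$ and the sequence of DGPs. Let $\hat B$ be either estimator and put $\hat A:=\hat B^{-1}B_0$.

\emph{Sufficiency.} This part uses Assumption~\ref{ass:est}(ii) only through $Z_T=O_p(1)$. The criterion at $B_0$ is $O_p(1/T)$, where for the penalty we use $h_{ab}\ge0$. Hence $m_T(\hat B)=O_p(T^{-1/2})$, and in the penalized case also $\hat h_{ab}(\hat B)_-=O_p(T^{-1/2})$. For the CSUE, the variance entries of $m_T$ are $1-1/\hat v_a$. Thus $\hat\Lambda_T(\hat B)\cip I$, and $\bar g_T(\hat B)=O_p(T^{-1/2})$ in all cases.

The second-order entries give $\hat A(I_n+T^{-1/2}Z_{2,T})\hat A'=I_n+O_p(T^{-1/2})$. By the polar decomposition, $\hat A=\hat Q'+O_p(T^{-1/2})$ for an orthogonal $\hat Q$. The sample moments are polynomials in $\hat A$ and the sample moment tensors, so $g(\hat Q)=O_p(T^{-1/2})$, and in the penalized case $g_+(\hat Q)=O_p(T^{-1/2})$. Since the gaps are bounded above, Propositions~\ref{prop:gap} and~\ref{prop:ineq} give the stated rates.

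\emph{Necessity.} Suppose that $\hat B$ is consistent although $\sqrt T$ times the relevant gap is bounded along a subsequence. Pass to a further subsequence along which the same set $J$ attains the gap, say with $1,2\in J$. Then $\gamma_1=O(T^{-1/2})$, and $g(Q_J)=O(T^{-1/2})$ by \eqref{eq:rival}. In the penalized case $J=\{1,2\}$ and $\|Q_J'\cdot M-M\|\le\ell_{12}=O(T^{-1/2})$, so also $g_+(Q_J)=O(T^{-1/2})$.

Let $q$ be the first column of $Q_J$, and for $s>0$ define the event
\[
E_T:=\{\|Z_T-(0,s\,q^{\otimes3},0)\|<1\}.
\]
By Assumption~\ref{ass:est}(ii), $\liminf_T\mathbb P(E_T)>0$ for every $s$. At $B=B_0Q_J$, the term $s\,q^{\otimes3}$ affects only the sample mean of $e_{1,t}^3$, which does not enter the criterion. On $E_T$, up to an event of vanishing probability, the criterion at $B_0Q_J$ is therefore at most a constant times $1/T$. It follows that
\begin{equation}\label{eq:small}
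\sqrt T\,\|\bar g_T(\hat B)\|\le C_1
\end{equation}
on $E_T$, again up to an event of vanishing probability, where $C_1$ does not depend on $s$.

Signed permutations of the innovations leave $\|\bar g_T\|$ unchanged, so we may assume $\hat A\cip I_n$. The sample third-moment tensor of the innovations is then $\hat A\cdot M_3+T^{-1/2}(Z_{3,T}+o_p(1))$. Put $\mu:=\max_{k\ne l}|\gamma_k\hat A_{lk}|$. For $k\ne l$,
\[
(\hat A\cdot M_3)_{kkl}=\gamma_k\hat A_{lk}\hat A_{kk}^2+\sum_{m\ne k}(\gamma_m\hat A_{km})\hat A_{km}\hat A_{lm}=\gamma_k\hat A_{lk}+o_p(1)\mu .
\]
These entries are $O_p(T^{-1/2})$ because $\bar g_T(\hat B)$ is, and so $\mu=O_p(T^{-1/2})$. Moreover, $\gamma_1\hat A_{21}=o_p(T^{-1/2})$. Hence $\sqrt T$ times the sample mean of $e_{1,t}^2e_{2,t}$ equals $(Z_{3,T})_{112}+o_p(1)$. On $E_T$ we have $|(Z_{3,T})_{112}|\ge s/8-1$. For $s>8(C_1+2)$ this contradicts \eqref{eq:small}.
\end{proof}

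\begin{proof}[Proof of Corollary~\ref{cor:eff}]
The least squares slopes are $\sqrt T$-consistent, so $Z_T=O_p(1)$. Since $\lambda>0$, the sufficiency argument above gives $\hat B_T^+=B_0+O_p(T^{-1/2})$. With probability tending to one, the second-step search set thus contains any given ball around $B_0$ with radius of order $T^{-1/2}$. Uniformly on this shrinking set, $\hat\Lambda_T\cip I$ and the sample Jacobian converges to $G_\beta$, so that
\[
m_T(B)=\bar g_T(B_0)+G_\beta(\beta-\beta_0)+o_p(T^{-1/2}+\|\beta-\beta_0\|).
\]
Comparison with $B_0$ and the rank condition give $\hat B_T^*-B_0=O_p(T^{-1/2})$. On that scale, $TL_T$ differs by $o_p(1)$ from a strictly convex quadratic, whence
\[
\sqrt T\operatorname{vec}(\hat B_T^*-B_0)=-(G_\beta'S_{gg}^{-1}G_\beta)^{-1}G_\beta'S_{gg}^{-1}\sqrt T\bar g_T(B_0)+o_p(1).
\]
As in \citet{KW}, the expected Jacobian with respect to the slopes is zero, because the regressors have mean zero and are independent of $\varepsilon_t$. Therefore $\sqrt T\bar g_T(B_0)\Rightarrow\mathcal N(0,S_{gg})$.
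\end{proof}

\subsection{Lemmas}
\label{app:lemmas}

Assumption~\ref{ass:base} is maintained throughout.

\begin{lemma}\label{lem:basic}
Let $Q$ be orthogonal, $q$ a unit vector, $X$ skew-symmetric and $N$ even.
\begin{enumerate}[label=(\roman*)]
\item $3\|g(Q)\|^2\le\sum_ar(q^a)^2\le384\|g(Q)\|^2$.
\item $d(Q)^2\le4\sum_a\eta(q^a)^2$.
\item $\zeta(q)^2\ge\sum_ip_i(1-p_i)\gamma_i^2=\sum_{i<j}p_ip_j(\gamma_i^2+\gamma_j^2)$.
\item $\cL_XN$ is orthogonal to all even tensors, $\cL_XM_3$ has zero diagonal, and
\[
\|\cL_XN\|^2=\sum_{i<j}X_{ij}^2\,\ell_{ij}(N)^2,\qquad \|\cL_XM_3\|^2=3\sum_{i<j}X_{ij}^2(\gamma_i^2+\gamma_j^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Work in the basis $(q^a)$. The sum $\sum_a\zeta(q^a)^2$ is the squared norm of the off-diagonal part of $M_3$, so it counts the two kinds of squared coskewness 3 and 6 times. The reflection $R_{q^a}$ changes the sign of the entries in which the index $a$ occurs an odd number of times. Hence $\sum_a\delta(q^a)^2$ counts the three kinds of squared moments in $\mathbf 4^{WI}$ 32, 96 and 384 times.

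(ii) Columns with $\max_ip_i>\frac12$ attain their maxima in distinct rows, and each is within squared distance $2\eta^2$ of the corresponding signed coordinate vector. Assign the other columns to the remaining rows. With a suitable sign, each has squared distance at most $2\le4\eta^2$.

(iii) We have $M_3(q,\cdot,\cdot)=\diag(\gamma_iq_i)$. With $s:=M_3(q,q,q)$,
\[
\zeta(q)^2=\|\diag(\gamma_iq_i)-s\,qq'\|^2=\sum_ip_i\big[(s-\gamma_iq_i)^2+(1-p_i)\gamma_i^2\big].
\]

(iv) Take $X=\iota_i\wedge\iota_j$. Up to the order of the indices, the only entries of $\cL_XN$ that can be non-zero are $3D_{ij}-D_{ii}$ at $iiij$, $D_{jj}-3D_{ij}$ at $ijjj$, and $D_{jk}-D_{ik}$ at $ijkk$ for $k\ne i,j$. They occur 4, 4 and 12 times, and their squares sum to $\ell_{ij}(N)^2$. Those of $\cL_XM_3$ are $-\gamma_i$ at $iij$ and $\gamma_j$ at $ijj$, each occurring three times. Different pairs $\{i,j\}$ occupy different entries, so the general case follows by linearity.
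\end{proof}

\begin{lemma}\label{lem:two}
Let $w(z):=\min\{(4z-1)^2/9,\ z(2z-1)^2\}$ for $z\in[0,1]$. For all unit vectors $x,y,q$, every index $i$ and every set $A$ of indices,
\begin{align}
\|R_xR_y\cdot M-M\|^2&\ge4w\big((x'y)^2\big)\,\|\cL_{x\wedge y}M\|^2,\label{eq:two}\\
\delta(q)^2&\ge4w(p_i)\sum_{j\ne i}p_j\ell_{ij}^2,\label{eq:single}\\
\delta(q)^2&\ge4w\big((1-2p_A)^2\big)\sum_{i\in A,\ j\notin A}p_ip_j\ell_{ij}^2.\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:two} is trivial for parallel vectors. Otherwise let $\phi$ be the angle between $x$ and $y$, and write $x\wedge y=(\sin\phi)Y$. Then $Y$ generates the rotations of their plane at unit speed, and $R_xR_y=e^{\pm2\phi Y}$. On fourth-order tensors, $-\cL_Y^2$ has eigenvalues in $\{k^2:k=0,\dots,4\}$. Let $M^{(k)}$ be the corresponding orthogonal components of $M$. Then
\[
\|R_xR_y\cdot M-M\|^2=4\sum_k\sin^2(k\phi)\|M^{(k)}\|^2,\qquad
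\|\cL_{x\wedge y}M\|^2=\sin^2\phi\sum_kk^2\|M^{(k)}\|^2 .
\]
With $z=\cos^2\phi$, the ratios $\sin^2(k\phi)/(k^2\sin^2\phi)$ for $k=1,\dots,4$ are $1$, $z$, $(4z-1)^2/9$ and $z(2z-1)^2$. Their minimum is $w(z)$, which proves \eqref{eq:two}.

For \eqref{eq:single}, take $x=q$ and $y=\iota_i$ and use Lemma~\ref{lem:basic}(iv). For \eqref{eq:cut}, take $x=q$ and let $y$ be $q$ with its signs reversed on $A$. Then $x'y=1-2p_A$ and $x\wedge y=2\sum_{i\in A,j\notin A}q_iq_j\,\iota_i\wedge\iota_j$, while $\|R_xR_y\cdot M-M\|\le\delta(x)+\delta(y)=2\delta(q)$.
\end{proof}

\begin{lemma}\label{lem:far}
For each $\theta>0$ there is a $c_\theta>0$, depending only on $\theta$, such that $r(q)\ge c_\theta\lambda\eta(q)$ for every unit vector $q$ that is not within angle $\theta$ of a critical vector.
\end{lemma}

\begin{proof}
Choose $\xi\in(0,\frac1{25})$ so small that unit vectors at squared distance at most $5\xi$ make an angle of at most $\theta$.

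Suppose that some $p_i$ is at distance at least $\xi$ from $\{0,\frac14,\frac12\}$. Then $w(p_i)\ge4\xi^3$ and $p_i\ge16\xi^3$. By \eqref{eq:single} and Lemma~\ref{lem:basic}(iii),
\[
r(q)^2\ge16\xi^3\sum_{j\ne i}p_j(\gamma_i^2+\gamma_j^2+\ell_{ij}^2)\ge16\xi^3\lambda^2\eta(q)^2 .
\]
Suppose next that the $p_i$ smaller than $\xi$ sum to at least $\xi$. Then some set $A$ has $\xi\le p_A\le2\xi$, and $w((1-2p_A)^2)\ge\frac1{10}$. By \eqref{eq:cut} and Lemma~\ref{lem:basic}(iii), $r(q)^2\ge\frac25p_A(1-p_A)\lambda^2\ge\frac13\xi\lambda^2$.

If neither case applies, the $p_i$ smaller than $\xi$ sum to less than $\xi$, and each of the others is within $\xi$ of $\frac14$ or $\frac12$. There are at most four of the latter. Rounding every $p_i$ to $\{0,\frac14,\frac12\}$ makes a total absolute error of at most $5\xi<\frac14$, so the rounded values sum to one. With the signs of $q$, they define a critical vector $v$ with $\|q-v\|^2\le\sum_i|q_i^2-v_i^2|\le5\xi$. This contradicts the hypothesis.
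\end{proof}

\begin{lemma}\label{lem:groups}
Let $v$ be critical with support $S$. Let $\Gamma$ be the group generated by $R_v$ and the sign changes of the coordinates in $S$.
\begin{enumerate}[label=(\roman*)]
\item $|\Gamma|\le192$. The average $\bar M:=|\Gamma|^{-1}\sum_{U\in\Gamma}U\cdot M$ is even and $\Gamma$-invariant, and $\|M-\bar M\|\le192\,\delta(v)$.
\item If $|S|=4$, an even tensor is $\Gamma$-invariant if and only if it satisfies \eqref{eq:quartet} with $J=S$.
\item If $|S|\in\{3,4\}$, there are distinct $j,k\in S$ such that every even $\Gamma$-invariant $N$ satisfies $\ell_{jk}(N)\le C\max_{a,b\in S,\,a\ne b}h_{ab}(N)_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $S=\{1,\dots,|S|\}$ and that the coordinates of $v$ are non-negative and non-increasing.

(i) If $|S|=2$, $\Gamma$ is the group of signed permutations of $\iota_1,\iota_2$. If $|S|=3$, put $v_\pm:=(\iota_2\pm\iota_3)/\sqrt2$. Then $v=(\iota_1+v_+)/\sqrt2$ and $\iota_2,\iota_3=(v_+\pm v_-)/\sqrt2$, so $\Gamma$ is the group of signed permutations of $\iota_1,v_+,v_-$. If $|S|=4$, it is the reflection group of the $\mathsf D_4$ system formed by $\pm\iota_1,\dots,\pm\iota_4$ and $(\pm\iota_1\pm\dots\pm\iota_4)/2$. The orders are 8, 48 and 192. Every element is a product of at most $|\Gamma|$ generators, each of which moves $M$ by at most $\delta(v)$. Sign changes on $S$ belong to $\Gamma$, and the others commute with $\Gamma$, so $\bar M$ is even.

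(ii) The basic invariants of $\mathsf D_4$ have degrees $2,4,4,6$ \citep[Section 3.7]{H90}. The quadratic invariants are thus multiples of $\sum_{i\in S}x_i^2$. Applied to the coefficient of $x_m^2$ in $f_N$ for $m\notin S$, this is the last line of \eqref{eq:quartet}. The quartic invariants form a space of dimension three. Each generator permutes the four lines spanned by $\iota_1\pm\iota_2$ and $\iota_3\pm\iota_4$, so
\[
\tfrac12\sum_\pm\big[(x_1\pm x_2)^4+(x_3\pm x_4)^4\big]=\sum_{i=1}^4x_i^4+6x_1^2x_2^2+6x_3^2x_4^2
\]
is invariant. So are its analogues for the other two pairings. These three polynomials are linearly independent, and their span is described by the first two lines of \eqref{eq:quartet}.

(iii) All quantities refer to $N$. If $|S|=4$, part (ii) gives $h_{12}+h_{13}+h_{14}=0$ and $\ell_{12}^2=\frac23(h_{13}-h_{14})^2+2h_{12}^2$. Three numbers that sum to zero are bounded in absolute value by twice their largest negative part, which proves the claim. If $|S|=3$, the restriction of $f_N$ to $\R^S$ has the form
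\[
\mu\big[x_1^4+(v_+'x)^4+(v_-'x)^4\big]+\tilde\mu\|x\|^4
=\mu\big[x_1^4+\tfrac12(x_2^4+6x_2^2x_3^2+x_3^4)\big]+\tilde\mu\|x\|^4 .
\]
Thus $h_{12}=3\mu/2$ and $h_{23}=-2\mu$, so the larger of their negative parts is at least $3|\mu|/2$. The exchange of coordinates 2 and 3 belongs to $\Gamma$. Hence $\tau_{23}=0$ and $\ell_{23}=2\sqrt2|\mu|$.
\end{proof}

\begin{lemma}\label{lem:near}
There is an absolute constant $\theta_0\in(0,\frac1{10}]$ with the following property. Let $v$ be critical with support $S$, and let $q$ be a unit vector at angle $\phi\le\theta_0$ from $v$. Write $q=e^Xv$ with $X=\phi\,(y\wedge v)$ for a unit vector $y\perp v$. Then
\[
\delta(v)+\|\cL_XM\|\le C\delta(q),\qquad\sum_{i\in S}\gamma_i^2\le C\zeta(q)^2 .
\]
\end{lemma}

\begin{proof}
For $i\in S$ we have $0.4\le|q_i|\le0.81$, so the second bound follows from Lemma~\ref{lem:basic}(iii).

For the first bound, write $\cL:=\cL_X$, whose operator norm is at most $4\phi$. Let $\bar M$ be as in Lemma~\ref{lem:groups}, and put $N:=M-\bar M$ and $V:=M-R_v\cdot M=N-R_v\cdot N$. Then $\|V\|=\delta(v)$ and $\|N\|\le192\|V\|$. Since $R_vXR_v=-X$, we have $R_q=e^XR_ve^{-X}=e^{2X}R_v$. Therefore
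\begin{align*}
\delta(q)&=\|e^{-\cL}M-e^{\cL}(R_v\cdot M)\|
=\|-2\sinh(\cL)\bar M+e^{-\cL}N-e^{\cL}(R_v\cdot N)\|\\
&\ge\|V-2\cL\bar M\|-C\phi\big(\|\cL\bar M\|+\|V\|\big).
\end{align*}
The last step uses $\|(\sinh(\cL)-\cL)\bar M\|\le C\phi^2\|\cL\bar M\|$ and the fact that $e^{\pm\cL}$ differs from the identity by at most $4\phi$ in operator norm.

The two leading terms cannot cancel. Indeed, $R_v\cdot\cL\bar M=-\cL(R_v\cdot\bar M)=-\cL\bar M$, so
\[
\langle\cL\bar M,V\rangle=2\langle\cL\bar M,M\rangle=0
\]
by Lemma~\ref{lem:basic}(iv), as $\bar M$ and $M$ are both even. For a sufficiently small absolute $\theta_0$, it follows that $\|V\|+\|\cL\bar M\|\le C\delta(q)$. Finally, $\|\cL M\|\le\|\cL\bar M\|+4\phi\|N\|\le C\delta(q)$.
\end{proof}

\end{document}
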